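# On Polynomial-Time De Novo Motif Discovery in Long Sequences under a Free Energy Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In de novo motif discovery one observes whether long DNA sequences are bound by a transcription factor, but not where. We study a free energy model in which the overlapping windows on one strand bind independently with logistic probabilities, and sequences come from a known Markov background. We give an algorithm that fits this model to any prescribed predictive accuracy in polynomial time, provided that the sequence length $L$ exceeds the motif width plus the mixing time of the background by a logarithmic factor. Nothing is assumed about the binding energies, the protein concentration or the self-overlap of the motif, and interaction effects are allowed. The algorithm uses $L^2$ sequences, up to a factor polynomial in the number of coefficients, $\log L$ and the inverse accuracy. It rests on a reduction, valid for every model of a single site, which extracts site-level information from the two ends of a sequence. For statistical query algorithms and pairwise interactions, we show that the order $1/L$ of its required precision has the optimal exponent, and that the problem on circular sequences has no polynomial solution.

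## 1. Introduction

A transcription factor (TF) recognizes short DNA sites, whereas many binding experiments report on fragments that are far longer than a site. The binding preference of the TF must then be inferred without an alignment of its sites. This task is called de novo motif discovery.

We treat it as a prediction problem. The data are independent pairs $(Y_k,X_k)$, $k=1,\dots,n$, where $X_k$ is a sequence of length $L$ and $Y_k\in\{0,1\}$ records whether it was found to be bound. Any window of width $w$ may be responsible for a positive label. The goal is to find binding energies that predict the label of a new sequence almost as well as the true energies do.

One line of methods plants sites drawn from a weight matrix into background sequences, and imputes their locations by Gibbs sampling or EM (Lawrence et al., 1993; Bailey and Elkan, 1994). Guarantees are available for planted noisy copies of a consensus (Fu et al., 2009), and spectral methods have been developed for mixtures of weight matrices (Colombo and Vlassis, 2014). A second line starts from the free energy (FE) of binding (Djordjevic et al., 2003) and pools affinities over windows (Granek and Clarke, 2005; Foat et al., 2006). It can account for saturation, but leads to nonconvex fitting problems. On arbitrary data it is NP-hard to find a score matrix that separates positive from negative sequences (Akutsu et al., 2007).

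Zhou (2010) compared the two approaches for aligned sites, where the FE procedure is logistic regression, and named the de novo problem as a harder direction for theory. Can the FE model still be fitted efficiently when the sites are hidden? This is a multiple-instance learning problem. Blum and Kalai (1998) reduced such problems to single-instance learning when the instances in a bag are independent, but neighboring windows share all letters except one. Under arbitrary dependence, even learning boxes is as hard as learning disjunctive normal forms (Auer et al., 1998). Goel et al. (2018) learn a convolutional filter with overlapping windows, but from averaged outputs of rectified linear units.

In this article we give a positive answer for sequences that are longer than the motif by a logarithmic factor, under the one-strand model of Section 2 with a known, rapidly mixing background. To our knowledge, this is the first polynomial-time guarantee for this model that covers all binding energies. The main idea is to compare the first window of an unbound sequence with a virtual window that overhangs the sequence by one simulated letter. The overlapping windows distort the two in almost the same way, but only the real window had to escape binding.

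Section 2 specifies the models. Section 3 states the main theorem and proves the reduction to single sites. The algorithm is developed in Section 4, and lower bounds are given in Section 5. Section 6 discusses the scope of the results. Two proofs are placed in Appendices.

## 2. Models

Let $\mathcal I=\{1,\dots,J\}$ be the alphabet and $\sigma(u)=1/(1+e^{-u})$. The norm of a vector is Euclidean. Running time counts operations on real numbers, including square roots, exponentials, logarithms, random draws and evaluations of the coding vector below.

### 2.1. The free energy model for a site

Each $x\in\mathcal I^w$ has a given coding vector $C_x\in\{0,1\}^d$, $d\ge2$, and is bound with probability
$$p_\beta(x)=\sigma(C_x^t\beta),\qquad \beta\in\mathbb R^d .$$
In the *additive model* of Zhou (2010), $C_x$ contains an intercept and one indicator for each position and non-reference letter, so $d=1+(J-1)w$. The intercept absorbs the TF concentration. The *pairwise model* also includes all products of two indicators.

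Let $\mathcal P$ be the closure of $\{p_\beta\}$ under pointwise limits. It contains the deterministic rules obtained by thresholding a score.

### 2.2. Sequences with hidden sites

The sequence $X=(X_1,\dots,X_L)$ is a stationary Markov chain with known transition matrix $\psi_0$ and positive stationary distribution $\theta_0$. Let $t_0\ge1$ be a mixing time, in the sense that
$$|\psi_0^{t_0}(i,j)/\theta_{0j}-1|\le 1/32\quad\text{for all } i,j .$$
For an i.i.d. background, $t_0=1$.

The windows are $W_t=(X_t,\dots,X_{t+w-1})$, $1\le t\le m$, where $m=L-w+1$. Given $X$, they are bound independently with probabilities $p(W_t)$, as in the occupancy score of Granek and Clarke (2005). Writing $\bar p=1-p$, we set
$$N(X)=\prod_{t=1}^m\bar p(W_t),\qquad f(X)=P(Y=1\mid X)=\rho_1-(\rho_1-\rho_0)N(X). \tag{1}$$
The unknown constants $0\le\rho_0\le\rho_1\le1$ allow for nonspecific retention and incomplete capture. The noise-free experiment has $(\rho_0,\rho_1)=(0,1)$.

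A hat on $N$ or $f$ means that estimates are substituted in (1). The decision $\mathbf 1(\hat f\ge1/2)$ has incremental error rate at most $2E|\hat f-f|$ over the ideal decision.

### 2.3. Statistical queries

A statistical query with tolerance $\tau$ returns the expectation of a chosen $[-1,1]$-valued function, with an arbitrary error of at most $\tau$ (Kearns, 1998). A *sequence query* concerns a function of $(X,Y)$. A *site query* for $(\mu,p)$ concerns a function of $(W,B)$, where $W\sim\mu$ and $B$ is Bernoulli with mean $p(W)$ given $W$.

## 3. Theoretical results

**Theorem 1.** *There are an absolute constant $C$ and an algorithm with the following property. Let $\epsilon,\delta\in(0,1/2)$, put $\Lambda=(d\epsilon^{-1}\log L)^C$, and suppose that*
$$L\ge C(w+t_0)\log(dL/\epsilon). \tag{2}$$
*For every $p\in\mathcal P$ and every $\rho_0\le\rho_1$, given $\lceil L^2\Lambda\log(1/\delta)\rceil$ labeled sequences from (1), the algorithm returns $(\hat\beta,\hat\rho_0,\hat\rho_1)$ such that*
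$$E|\hat f(X)-f(X)|\le\epsilon$$
*with probability at least $1-\delta$. Its running time is polynomial in $J,d,L,1/\epsilon$ and $\log(1/\delta)$. The sample can be replaced by polynomially many sequence queries with tolerance $1/(L\Lambda)$.*

The proof is completed in Section 4.3. In the rest of this section, $p$ is any function from $\mathcal I^w$ to $[0,1]$.

### 3.1. Information at the ends of a sequence

Given $(X,Y)$, draw $X_{L+1}$ from $\psi_0(X_L,\cdot)$ and, independently, draw $X_0$ from the reversed chain started at $X_1$. This creates two virtual windows, $W_0$ and $W_{m+1}$, which play no part in the label.

For the analysis, extend $(W_t)$ to a two-sided stationary Markov chain with marginal distribution $\pi$. Put $b=w-1+t_0$. The pair $(W_t,W_{t+b})$ has a density with respect to $\pi\times\pi$ that lies within $1/32$ of 1. Define
$$G_k^\pm(x)=E\Big\{\prod_{t=1}^k\bar p(W_{\pm t})\,\Big|\,W_0=x\Big\},\qquad Z_k=E_\pi G_k^+=E_\pi G_k^- ,$$
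and write $Z=Z_m=EN$. Both $G_k^\pm$ and $Z_k$ are nonincreasing in $k$. Let
$$\mu^\pm(x)=\pi(x)G_{m-1}^\pm(x)/Z_{m-1},\qquad \mu=(\mu^++\mu^-)/2 .$$
Thus $\mu$ is the distribution of a window that has a long unbound flank on one side. It depends on $p$, and may give no mass to some sites.

The next theorem shows that the ends of a sequence answer site queries for $(\mu,p)$, up to normalizing constants. It also shows that accuracy under $\mu$ suffices for prediction.

**Theorem 2.** *Suppose that $Z>0$ and $m\ge2^{14}\,b\log(2/Z)$.*

*(a) For every function $\phi$ with $|\phi|\le1$,*
$$E_\mu(\bar p\phi)=\frac{E[N\{\phi(W_1)+\phi(W_m)\}]}{2Z_{m-1}},\qquad \left|E_\mu\phi-\frac{E[N\{\phi(W_0)+\phi(W_{m+1})\}]}{2Z}\right|\le e^{-m/b}.$$

*(b) $E_\mu p\le1/(mZ)$.*

*(c) For every $\hat p:\mathcal I^w\to[0,1]$ and every integer $1\le j\le m/b$,*
$$E|\hat N-N|\le e^{-j}+\frac{4jm}{Z}\,E_\mu|\hat p-p| .$$

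### 3.2. Proof of Theorem 2

We argue for $G_k=G_k^+$. The same arguments apply to $G_k^-$ after reversing time. Norms of functions and operators refer to $L^2(\pi)$.

*A nearly rank-one operator.* Among the $m$ windows choose $\lfloor m/(2b)\rfloor$ blocks of $b$ consecutive windows, separated by gaps of $b$ windows. Given the earlier blocks, the distribution of a block dominates one half of its stationary distribution. Hence
$$Z\le\{1-(1-Z_b)/2\}^{\lfloor m/(2b)\rfloor}.$$
Since $\lfloor m/(2b)\rfloor\ge m/(4b)$, the assumption gives $1-Z_b\le2^{-11}$.

Define $Qg(x)=E\{\bar p(W_1)g(W_1)\mid W_0=x\}$. Then $\|Q\|\le1$ and $G_k=Q^k1$. The kernel of $Q^b$ with respect to $\pi$ is $\nu(x,y)\chi(x,y)$, where $\nu$ is the density of $(W_0,W_b)$ and
$$\chi(x,y)=E\Big\{\prod_{t=1}^b\bar p(W_t)\,\Big|\,W_0=x,\ W_b=y\Big\}.$$
We have
$$E_{\pi\times\pi}\{\nu^2(1-\chi)^2\}\le2E_{\pi\times\pi}\{\nu(1-\chi)\}=2(1-Z_b)\le2^{-10}.$$
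Let $\Pi g=E_\pi g$. Bounding the operator norm by the $L^2$ norm of the kernel yields
$$\|Q^b-\Pi\|\le 1/32+1/32=1/16. \tag{3}$$

*Part (a).* The Markov property gives
$$E\{N\phi(W_1)\}=E_\pi(\bar p\phi G_{m-1}),\qquad E\{N\phi(W_0)\}=E_\pi(\phi G_m).$$
The first identity in (a) follows. For the second we show that $G_m$ and $G_{m-1}$ are almost proportional, a quantitative form of quasi-stationarity (Darroch and Seneta, 1965).

Let $\operatorname{area}(g,g')$ be the area of the parallelogram spanned by two functions. By (3), the second singular value of $Q^b$ is at most $1/16$, and the first is at most 1. So $Q^b$ multiplies areas by at most $1/16$, while $Q$ does not increase them. Starting from $\operatorname{area}(1,G_1)\le1$, we obtain
$$\operatorname{area}(G_{m-1},G_m)\le16^{-\lfloor(m-1)/b\rfloor}.$$

For any $g,g'$ we have $\|(E_\pi g)g'-(E_\pi g')g\|\le\operatorname{area}(g,g')$. Indeed, neither side changes when a multiple of $g$ is subtracted from $g'$, and for orthogonal functions this is Bessel's inequality. Therefore
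$$\Big\|\frac{G_m}{Z_m}-\frac{G_{m-1}}{Z_{m-1}}\Big\|\le Z^{-2}16^{-\lfloor(m-1)/b\rfloor}\le e^{-m/b},$$
which proves (a).

*Part (b).* The differences $Z_{k-1}-Z_k=E_\pi(pG_{k-1})$ are nonincreasing and have sum at most 1. Hence $Z_{m-1}E_{\mu^+}p\le1/m$, and $Z_{m-1}\ge Z$.

*Part (c).* If $g\ge0$ and $\|g\|\le2E_\pi g$, then (3) gives $\|Q^bg-E_\pi g\|\le E_\pi g/8$. It follows that $\|Q^bg\|\le2E_\pi Q^bg$. Induction from $g=1$ shows, with $k=\lceil m/b\rceil$, that
$$\|G_{kb}-Z_{(k-1)b}\|\le Z_{(k-1)b}/8 .$$
Since $G_{m-1}\ge G_{kb}$ and $Z_{(k-1)b}\ge Z$, Chebyshev's inequality gives $\pi(G_{m-1}<Z/2)\le1/16$.

Call $x$ an *anchor* if both $G_{m-1}^+(x)$ and $G_{m-1}^-(x)$ are at least $Z/2$. Non-anchors have $\pi$-probability at most $1/8$. The probability that none of $W_1,W_{1+b},\dots,W_{1+(j-1)b}$ is an anchor is thus at most $(33/256)^j\le e^{-j}$.

Fix one of these $j$ indices, say $u$, and write $\Delta_t=|\hat p-p|(W_t)$. Replace the factors of $N$ by those of $\hat N$ one at a time, with the factors nearest to $u$ replaced last. This gives
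$$|\hat N-N|\le\sum_{t\le u}\Delta_t\prod_{t<s\le u}\bar p(W_s)+\sum_{t>u}\Delta_t\prod_{u\le s<t}\bar p(W_s).$$
The indicator that $W_u$ is an anchor is at most $2G_{m-1}^+(W_u)/Z$. On this event, a term with $t\le u$ therefore contributes at most
$$\frac2Z\,E_\pi\big(|\hat p-p|\,G^+_{m-1+u-t}\big)\le\frac2Z\,E_{\mu^+}|\hat p-p|\le\frac4Z\,E_\mu|\hat p-p|$$
to the expectation. A term with $t>u$ has the same bound, through $G^-_{m-1}$. Summing over $t$ and $u$ proves (c). ∎

## 4. Computation

### 4.1. Logistic regression from site queries

It remains to fit a logistic model from approximate expectations, under an unknown design $\mu$ and with unbounded coefficients. The usual likelihood score is not adequate, because a small error in it can be multiplied by an exponentially large coefficient vector.

We combine two devices from the learning of noisy halfspaces. The first is outlier removal with rescaling (Blum et al., 1998; Dunagan and Vempala, 2004). The second is a leaky score (Diakonikolas et al., 2019), reweighted by the current margin to obtain a cutting plane (Chen et al., 2020). We adapt them to the logistic link and to errors measured relative to a small binding probability.

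For $0<a\le1/36$, $0<q\le1$ and $R\ge1$, put
$$\lambda=\frac q{(4R)^2},\qquad r=1+\Big\lceil d\log_2\frac{3d}\lambda\Big\rceil,\qquad \Gamma=\frac{rd}{aq},\qquad \tau_1=\frac a{64\,\Gamma d^2}. \tag{4}$$

**Proposition 3.** *Given $\beta'$ with $\|\beta'\|\le2R$, one can compute a vector $\hat v$ from at most $(r+1)d^2$ site queries, in time polynomial in $r$ and $d$, such that*
$$\hat v^t(\beta-\beta')>0$$
*for every $\beta$ that satisfies the following conditions:*

1. *$\|\beta\|\le2R$ and $E_\mu p_\beta\le2q$;*
2. *$E_\mu|p_\beta-p_{\beta'}|>31\sqrt a\,q$;*
3. *all answers are within $\tau_1$ of the expectations under $(\mu,p_\beta)$.*

The construction and its proof are in Appendix A.

### 4.2. The search over coefficients

Large coefficients can be truncated by a classical determinant argument (Muroga et al., 1961). For $K\ge1$ and $p\in\mathcal P$, there is a $\beta^*$ with
$$\|\beta^*\|\le Kd^{d+1},\qquad \max_x|p(x)-p_{\beta^*}(x)|\le e^{-K}. \tag{5}$$
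To see this for $p=p_\beta$, impose one constraint for each $x$. Require $C_x^t\beta^*=C_x^t\beta$ if $|C_x^t\beta|\le K$, and otherwise require $C_x^t\beta^*\ge K$ or $C_x^t\beta^*\le-K$ according to the sign of $C_x^t\beta$. The resulting polyhedron contains $\beta$. A minimal face of it is the solution set of equations with coefficients in $\{0,1\}$ and right sides in $[-K,K]$. By Cramer's rule it contains a point whose coordinates are at most $d!\,K$ in absolute value. This proves (5) for $p_\beta$, and compactness extends it to $\mathcal P$.

**Proposition 4.** *Let $\mu$ be any distribution on $\mathcal I^w$, and let $p\in\mathcal P$ satisfy $E_\mu p\le q$ for a given $q\in(0,1]$. For $\alpha\in(0,1)$, one can compute a list of coefficient vectors, one of which satisfies*
$$E_\mu|p_{\hat\beta}-p|\le\alpha q .$$
*The procedure uses site queries with tolerance $\tau$. Its running time, the number of queries, the cost of evaluating a query function, and $q/\tau$ are all polynomial in $d$, $1/\alpha$ and $\log(2/q)$.*

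*Proof.* Take $a=(\alpha/32)^2$, $K=C_1d/(aq)$, $R=Kd^{d+1}$ and $\tau=\tau_1/5$. Then $r=O(d^2\log K)$ and $1/\tau=O(K^5\log K)$. So $e^{-K}\le\tau$ if the absolute constant $C_1$ is large.

Let $\mathcal B$ be the ball of radius $\tau/\sqrt d$ about the vector $\beta^*$ in (5). Every $\beta\in\mathcal B$ has $\max|p-p_\beta|\le2\tau$, and hence satisfies conditions 1 and 3 of Proposition 3.

Run the ellipsoid method from the ball of radius $2R$ about the origin. At a center $\beta'$ with $\|\beta'\|>2R$, set $\hat v=-\beta'$. At any other center, add $\beta'$ to the list and obtain $\hat v$ from Proposition 3. Stop if $\hat v=0$. Otherwise pass to the smallest ellipsoid containing the half on which $\hat v^t(\beta-\beta')\ge0$. This takes $O(d^2)$ operations and multiplies the volume by at most $e^{-1/(2d+2)}$ (Grötschel et al., 1988).

Suppose that every listed center has $E_\mu|p_{\beta'}-p|>32\sqrt a\,q$. Since $2\tau\le\sqrt a\,q$, condition 2 then holds throughout $\mathcal B$. So $\hat v$ never vanishes, and every ellipsoid contains $\mathcal B$. Comparing volumes, this is impossible after more than $2d(d+1)\log(2R\sqrt d/\tau)$ steps. ∎

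### 4.3. Proof of Theorem 1

Put
$$\eta=\epsilon^2/8,\qquad j=\lceil\log(1/\eta)\rceil,\qquad q=\min\{1,1/(m\eta)\},\qquad \alpha=\eta^3/(4j),$$
and let $\tau$ be the tolerance in Proposition 4. Both $1/(L\tau)$ and the number of queries are polynomial in $d$, $1/\epsilon$ and $\log L$. We first construct a list of candidates that contains one with
$$E|\hat f-f|\le3\eta. \tag{6}$$

Let $z_0=(\rho_1-\rho_0)Z$ and $z_1=(\rho_1-\rho_0)Z_{m-1}$. Include in the list all constant predictors $\hat\rho_0=\hat\rho_1$ on a grid of mesh $\eta$. Since $E|f-\rho_1|=z_0$, one of them satisfies (6) if $z_0<\eta$.

Suppose now that $z_0\ge\eta$. Then $Z\ge\eta$ and $z_0,z_1\in[\eta,1]$. For large $C$, condition (2) implies the assumption of Theorem 2, together with $j\le m/b$ and $e^{-m/b}\le\tau/3$. Theorem 2(b) gives $E_\mu p\le q$.

For a site query $\phi$, write $\phi_1=\phi(\cdot,1)$ and $\phi_2=\phi(\cdot,0)-\phi(\cdot,1)$. Its expectation is $E_\mu\phi_1+E_\mu(\bar p\phi_2)$, a decomposition familiar from learning with one labeled class (Denis, 1998). Define
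$$T_\phi=(\rho_1-Y)\left\{\frac{\phi_1(W_0)+\phi_1(W_{m+1})}{2z_0}+\frac{\phi_2(W_1)+\phi_2(W_m)}{2z_1}\right\}. \tag{7}$$
By (1) and Theorem 2(a), $ET_\phi$ is within $\tau/3$ of the required expectation. Also $|T_\phi|\le3/\eta$.

The four constants $(\rho_0,\rho_1,z_0,z_1)$ are unknown. We try every point of a grid of mesh $\tau\eta^2/18$ on $[0,1]^2\times[\eta,1]^2$. At the point nearest to the truth, (7) changes by at most $\tau/3$. For each grid point, run Proposition 4 and answer its $i$th query by averaging (7) over the $i$th batch of data. A run is abandoned if it exceeds its time bound or meets an undefined operation. Each resulting $\hat\beta$ is added to the list, with the values of $\rho_0,\rho_1$ at that grid point.

All runs share the same batches, since only the run at the nearest grid point has to succeed. In that run, the $i$th query is independent of the $i$th batch. By Hoeffding's inequality, batches of size $O\{(\tau\eta)^{-2}\log(\Lambda/\delta)\}$ keep all its sampling errors below $\tau/3$ with probability at least $1-\delta/2$. Proposition 4 and Theorem 2(c) then give a candidate with
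$$E|\hat N-N|\le e^{-j}+\frac{4jm}{\eta}\,\alpha q\le2\eta .$$
It satisfies (6), and hence $E(\hat f-f)^2\le\epsilon^2/2$.

Finally, use fresh data to estimate $E(Y-\hat f)^2$ within $\epsilon^2/4$ for every candidate, and return the minimizer. The list has polynomial size, so $O\{\epsilon^{-4}\log(L\Lambda/\delta)\}$ sequences suffice with probability at least $1-\delta/2$. Because
$$E(Y-\hat f)^2=E(Y-f)^2+E(\hat f-f)^2,$$
the selected candidate has $E(\hat f-f)^2\le\epsilon^2$.

The stated sample size and running time follow. After averaging (7) over the two simulated letters and rescaling, every sample average above can be replaced by a sequence query with tolerance $1/(L\Lambda)$. ∎

The logistic form entered only through Proposition 4. Suppose that some other class of functions $p$ can be learned under every $\mu$, to mean absolute error $\eta^3/(4L)$, from site queries with tolerance $\tau$. The same proof then learns (1) for that class whenever $L\ge C(w+t_0)\log\{2/(\tau\epsilon)\}$, with overhead polynomial in $J$, $L$, $1/\tau$, $1/\epsilon$ and $\log(1/\delta)$. This extends the reduction of Blum and Kalai (1998) from independent instances to the overlapping windows of a long sequence.

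## 5. Lower bounds

If computation is unrestricted, the sample size need only grow logarithmically with $L$. By (5), the functions (1) have a uniform $\epsilon^2/2$-net whose size has logarithm $O\{d^2\log(dL/\epsilon)\}$. The last step of Section 4.3, applied to this net, succeeds with
$$O[\epsilon^{-4}\{d^2\log(dL/\epsilon)+\log(1/\delta)\}]$$
sequences.

Efficient statistical query algorithms behave differently. Say that such an algorithm *learns* a model if, for every member of $\mathcal P$ and all admissible answers, it returns a function with $E|\hat f-f|\le1/50$ with probability at least $2/3$. In the *circular* version of (1), positions are read modulo $L$ and there are $L$ windows.

**Theorem 5.** *Let $J=4$, let the background be i.i.d. uniform, and let $(\rho_0,\rho_1)=(0,1)$. Fix $\gamma\in(0,1/2)$ and put $w=\lceil L^\gamma\rceil$. There is a $c=c(\gamma)>0$ such that each statement below holds for infinitely many $L$.*

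*(a) Learning the additive model with tolerance $L^{-1/2+\gamma}$ requires $L^{c\log L}$ sequence queries.*

*(b) Learning the pairwise model with tolerance $8w/L$ requires $L^{c\log\log L}$ sequence queries.*

*(c) Learning the pairwise model on circular sequences requires $L^{c\log\log L}$ sequence queries, even with tolerance $L^{-c\log\log L}$.*

The proof is in Appendix B. These widths satisfy (2) for large $L$. The tolerance in (a) is the usual sampling error of an average over $L^{1-2\gamma}$ sequences. Since $\gamma$ can be arbitrarily small, (b) shows that the exponent of $L$ in the tolerance of Theorem 1 is optimal for the pairwise model. Part (c) shows that the query version of Theorem 1 fails when the ends of the sequence are joined.

## 6. Discussion

Zhou (2010) recommended the FE approach when enough aligned sites are available. Theorem 1 shows that, for long sequences from (1), the lack of an alignment costs only a polynomial amount of data and computation. This holds even for saturated or strongly self-overlapping motifs. The guarantee concerns prediction. It does not assert recovery of $\beta$, since very different coefficients can give almost the same binding probabilities.

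The algorithm is a complexity result, and its constants are too large for direct use. It also relies on exact fragment boundaries. For sample size, a gap remains between the exponent 2 of $L$ in Theorem 1 and the exponent 1 suggested by Theorem 5(a).

Three extensions are open. Sequences too short for (2) need not contain an anchor. Steric exclusion between bound molecules destroys the product form of $N$. Binding on both strands, or by several TFs with a common window width, is covered by Theorem 2, because $p$ is arbitrary there. An efficient algorithm for that case would follow from an analogue of Proposition 4 for products of logistic functions.

## Appendices

### Appendix A: Proof of Proposition 3

Fix a $\beta$ that satisfies the three conditions, and write $p=p_\beta$ and $\Delta=\beta-\beta'$. The construction below uses only $\beta'$ and the answers to queries. All expectations are under $\mu$.

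For a site $x$, let $u=C_x^t\beta'$ and $u^*=C_x^t\beta$. Let $\bar u$ be the point of $[\sigma^{-1}(aq),\sigma^{-1}(1-a)]$ nearest to $u$, and put
$$\tilde p=\sigma(\bar u),\qquad \kappa=\frac1{1+|u-\bar u|},\qquad y=\kappa C_x,\qquad g=p-\tilde p,\qquad \omega=p+\tilde p .$$

*A pointwise inequality.* We claim that
$$g\,y^t\Delta\ \ge\ 2\sqrt a\,|g|+\frac a8\,\omega|y^t\Delta|-6a\omega-2aq. \tag{8}$$
The left side equals
$$\kappa|g||u^*-\bar u|+\kappa g(\bar u-u). \tag{9}$$
Since $\log\sigma$ is 1-Lipschitz, $|u^*-\bar u|\ge|\log p-\log\tilde p|\ge2|g|/\omega$. One half of the first term in (9) is therefore at least $\kappa g^2/\omega$.

For the other half, let $s_1\le s_2$ be $p$ and $\tilde p$ in increasing order, so that $s_1\le1-a$. If $|u^*-\bar u|\ge1$, their odds ratio is at least 2, and
$$|g|=s_2(1-s_1)-s_1(1-s_2)\ge s_2(1-s_1)/2\ge a\omega/4 .$$
In all cases, then, $|g||u^*-\bar u|\ge(a\omega/4)(|u^*-\bar u|-1)$. Using $\kappa|u-\bar u|=1-\kappa$, the other half is at least $(a\omega/8)(|y^t\Delta|-1)$.

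Consider the second term in (9). If $u>\bar u$, it equals $-(1-\kappa)g$, and $g\le a\le2a\omega$. If $u<\bar u$, it equals $(1-\kappa)g$, and $g\ge-aq$. It is thus always at least
$$(1-\kappa)|g|-4a\omega-2aq .$$
Adding the three bounds and using $|g|\ge g^2/\omega\ge2\sqrt a|g|-a\omega$ proves (8).

*Outlier removal.* For $A\subset\mathcal I^w$, let $\Sigma(A)=E(\mathbf 1_A\,\omega\,yy^t)+\lambda I$. Start from $A_0=\mathcal I^w$ and $M_0=3dI\succeq\Sigma(A_0)$. Given $M_k\succeq\Sigma(A_k)$, compute a Cholesky factorization $M_k=H_kH_k^t$ and set
$$A_{k+1}=A_k\cap\{\|H_k^{-1}y\|^2\le\Gamma\},\qquad S=H_k^{-1}\Sigma(A_{k+1})H_k^{-t}\preceq I .$$
Since $E(\mathbf 1_{A_k}\omega\|H_k^{-1}y\|^2)\le d$, we have $E(\omega\mathbf 1_{A_k\setminus A_{k+1}})\le d/\Gamma$.

Replace $\omega$ by $B+\tilde p$. The unknown part of each entry of $S$ is then the expectation of a known function of $(W,B)$ bounded by $2\Gamma$. So $d^2$ queries give a symmetric $\hat S$ with $\|\hat S-S\|\le\xi=1/(16d)$.

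If $\hat S\succeq I/4$, stop. Otherwise put $M_{k+1}=H_k(\hat S+\xi I)H_k^t$. Then $M_{k+1}\succeq\Sigma(A_{k+1})$ and
$$\frac{\det M_{k+1}}{\det M_k}\le\Big(\frac14+\xi\Big)(1+2\xi)^{d-1}<\frac12 .$$
As $\det M_k\ge\lambda^d$, the procedure stops within $r$ rounds. The final $A=A_{k+1}$ and $H=H_k$ satisfy
$$E(\omega\mathbf 1_{A^c})\le aq,\qquad \|H^{-1}y\|^2\le\Gamma\ \text{ on }A,\qquad HH^t\preceq8\Sigma(A). \tag{10}$$

*The cutting plane.* Let $v=E(\mathbf 1_A\,g\,y)$. Replacing $g$ by $B-\tilde p$, another $d$ queries estimate $H^{-1}v$ with Euclidean error at most $a/(64\sqrt\Gamma)$. Multiply this estimate by $H$ to obtain $\hat v$.

Write $F=E(\mathbf 1_A\,\omega|y^t\Delta|)$ and $s=\|H^t\Delta\|$. By (10) and $\lambda\|\Delta\|^2\le q$, we have $s^2\le8(\sqrt\Gamma sF+q)$. Hence $s\le8\sqrt\Gamma F+3\sqrt q$. Since $\Gamma\ge1/q$,
$$|(\hat v-v)^t\Delta|\le aF/8+aq .$$
The term $aF/8$ is absorbed by the second term on the right of (8). We also have $|g|\le\omega$ and $E\omega\le4q+E|g|$. Integrating (8) over $A$ therefore gives
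$$\hat v^t\Delta\ge2\sqrt a\,(E|g|-aq)-6a(4q+E|g|)-3aq\ge\sqrt a\,E|g|-28aq .$$

Finally, $|p_{\beta'}-\tilde p|\le aq+2a\tilde p$, so that $E|p-p_{\beta'}|\le(1+2a)E|g|+5aq$. Condition 2 and $a\le1/36$ force $E|g|>28\sqrt a\,q$. Thus $\hat v^t\Delta>0$. ∎

### Appendix B: Proof of Theorem 5

We use the standard counting argument for statistical queries (Blum et al., 1994; Szörényi, 2009). Let $\{N_S:S\in\mathcal F\}$ be models whose pairwise $L^1$ distances exceed $1/25$. Suppose that there is a reference function $\bar N$ such that, for each function $|\phi|\le1$ of $X$, at most $M$ indices satisfy
$$|E\{\phi(N_S-\bar N)\}|>\tau/2 . \tag{11}$$
Answer each query as if $N=\bar N$ whenever that answer is admissible. For a fixed random seed, each query rules out these answers for at most $M$ indices, and the resulting output is accurate for at most one index. Averaging over the seed shows that learning requires at least $(2|\mathcal F|/3-1)/M$ queries.

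Identify each letter with two independent fair bits $(A_i,B_i)$. The integer $k$ below is large.

*Part (a).* Take $L=2^{k-2}$ and $\ell=\lceil\gamma k\rceil$. For a $k$-subset $S$ of $\{1,\dots,w\}$, the rule $p_S=\prod_{i\in S}A_i$ is a limit of additive models.

A random $S$ has $|S\cap(S+t)|\le1$ for all $t\ne0$ with probability $1-O(k^4/w)$. It meets some translate of a given $k$-set in $\ell$ or more points with probability at most $2w(k^2/w)^\ell$. Greedy selection therefore gives a family of size $L^{\Omega(\log L)}$ with
$$|(S+t)\cap S'|<\ell\quad\text{unless } S=S' \text{ and } t=0 .$$

Let $\Xi_S$ be the number of bound windows. Each translate of $S$ meets at most $k^2$ translates of $S'$. With $\zeta=Lk^22^{\ell-2k}=L^{-1+\gamma+o(1)}$, we get
$$\operatorname{Cov}(\Xi_S,\Xi_{S'})\le\zeta\quad(S\ne S'),\qquad E\{\Xi_S(\Xi_S-1)\}\le1/16+\zeta .$$
The functions $\Xi_S$, $-N_S$ and $\Xi_S+N_S=\max(\Xi_S,1)$ are increasing in the bits. Increasing functions of independent bits are nonnegatively correlated (Harris, 1960), so
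$$\operatorname{Cov}(N_S,N_{S'})\le\operatorname{Cov}(\Xi_S,-N_{S'})\le\operatorname{Cov}(\Xi_S,\Xi_{S'})\le\zeta .$$
Since $E\Xi_S=m/(4L)$, the Bonferroni inequalities give $1/5\le P(N_S=0)\le1/4$. Thus $E|N_S-N_{S'}|\ge0.32-2\zeta>1/25$.

Keep at least a fraction $1/L$ of the family, on which all $EN_S$ are within $1/L$ of a constant $\bar N$. Then (11) implies $|\operatorname{Cov}(\phi,N_S)|>\tau/4$. If this holds with the same sign for $M'$ indices, the Cauchy–Schwarz inequality gives $(M'\tau/4)^2\le M'+M'^2\zeta$. For $\tau=L^{-1/2+\gamma}$ we have $\zeta\le\tau^2/32$, so we may take $M=64/\tau^2$. This proves (a).

*Parts (b) and (c).* Here let $r=2^{k-1}$ and $L=2^{2r-1}$, so that $k>\log_2\log_2L$. Call $u$ a *landmark* of the circular sequence if $A_u=1$ and $A_i=0$ for $0<|i-u|\le r$. This has probability $1/(4L)$. Let $U$ be the set of landmarks.

Let $\mathcal F$ consist of all $k$-subsets $S$ of $\{1,\dots,\lfloor w/2\rfloor\}$, so $|\mathcal F|=L^{(\gamma-o(1))k}$. List the strings of odd weight in $\{0,1\}^S$ as $z^1,\dots,z^r$. Numbering the positions within a window from 1, define
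$$V_j=\sum_{0<|i|\le r}A_{r+j+i}+\sum_{s\in S}\mathbf 1(B_{r+j+s}\ne z_s^j),\qquad h_S=-\frac12+\sum_{j=1}^rA_{r+j}(1-V_j).$$
Then $h_S>0$ exactly when $A_{r+j}=1$ and $V_j=0$ for some $j$. The rule $\mathbf 1(h_S>0)$ is a limit of pairwise models.

As a window slides past a landmark, it tests each string $z^j$ once. On a circular sequence, therefore,
$$N_S=\prod_{u\in U}\frac{1+\chi_{u+S}}2=2^{-|U|}\sum_{V\subset U}\chi_{V*S}.$$
Here $\chi_T=(-1)^{\sum_{i\in T}B_i}$, and $V*S$ is the symmetric difference of the sets $u+S$, $u\in V$. Take $\bar N=2^{-|U|}$.

We have $E|U|=1/4$ and $E\{|U|(|U|-1)\}\le1/16+o(1)$, because pairs within distance $2r$ contribute $O(r2^{-r})$. Hence $P(|U|=1)\ge1/8$, and $E|N_S-N_{S'}|\ge1/16$ for $S\ne S'$.

Let $\mathcal G=\{|U|<L/w\}$. Landmark events are independent within each residue class modulo $4r$, so
$$P(\mathcal G^c)\le4r\cdot4^{-L/(4rw)}\le\tau/8$$
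for either stated tolerance. On $\mathcal G$, every nonempty $V\subset U$ has a cyclic gap longer than $w$. Cutting the circle in this gap identifies $S\mapsto V*S$ with multiplication by a nonzero polynomial over $\mathbb F_2$, which is injective. Conditioning on all bits $A_i$ and applying the Cauchy–Schwarz and Bessel inequalities gives
$$\sum_S\big[E\{\mathbf 1_{\mathcal G}\,\phi\,(N_S-\bar N)\}\big]^2\le E\Big[\mathbf 1_{\mathcal G}2^{-|U|}\sum_{\emptyset\ne V\subset U}\sum_S\{E(\phi\chi_{V*S}\mid A)\}^2\Big]\le1 .$$
So at most $16/\tau^2$ of the expectations on the left exceed $\tau/4$ in absolute value. We may take $M=16/\tau^2$, which proves (c) for any $c\le\gamma/8$.

The linear and circular versions of $N_S$ differ only if a landmark lies within distance $w$ of the ends. This has probability at most $w/L$, which equals $\tau/8$ when $\tau=8w/L$. The same value of $M$ then applies to the linear models, and their distances are at least $1/16-2w/L>1/25$. This proves (b). ∎
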